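# Sharp Variance Bounds for Truncated Single-Sample Krylov Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated single-sample (TSS) estimators stop a Krylov iteration at a random index and reweight the last increment. Xu, Cai, Huang, Chow and Xi bounded the relative variance of the resulting linear solver by $16\kappa\Gamma$, where $\kappa$ is the condition number and $\Gamma$ is a sum over the sampling window. We determine the worst-case variance up to absolute constants, for every condition number, window and sampling distribution. The correct coefficient of the sum is $1/\kappa$ rather than $\kappa$, and only its largest term enters with coefficient one. We also give matching upper and lower bounds for the estimator of quadratic forms of the matrix logarithm. For long windows that start early, the optimal worst-case variance of both estimators is $\Theta(\sqrt\kappa)$, where the earlier bounds were $O(\kappa^2)$ and $O(\kappa^2\log^2\kappa)$. For the logarithm, the previously recommended distribution loses at least a factor of order $\log^2\kappa$, and we give an explicit distribution that is optimal up to a constant.

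**Key words.** Krylov subspace methods, randomized truncation, conjugate gradients, Gauss quadrature, log-determinant

**AMS subject classifications.** 65F10, 65F60, 65C05

## 1. Introduction

Stochastic optimization of Gaussian process likelihoods and related objectives calls for many evaluations of $\mathbf x=\mathbf A^{-1}\mathbf y$ and $\mathbf z^\top\log(\mathbf A)\mathbf z$, with $\mathbf A$ symmetric positive definite (SPD). A fixed Krylov depth leaves a bias. A random depth exchanges this bias for variance.

Let $\Delta_j$ be the difference between the $j$-th and $(j-1)$-st Krylov approximations. The TSS estimator of Xu et al. [16] draws $Q$ from $\{i_{\min},\dots,i_{\max}\}$ with probabilities $p_j>0$ and returns
$$\widetilde\Phi_{\rm tss}=\sum_{j<i_{\min}}\Delta_j+\frac{\Delta_Q}{p_Q}.$$
Its mean is the approximation of depth $i_{\max}$. The estimator is called TSS-Solve when applied to conjugate gradients (CG), and TSS-LogQF when applied to Lanczos quadrature for the logarithm. For TSS-Solve, [16, Theorem 3.2] states that
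$$\frac{\mathrm{Var}(\widetilde{\mathbf x}_{\rm tss})}{\|\mathbf x\|^2}\le16\kappa\sum_j\frac{\varrho^{2(j-1)}}{p_j},\qquad \varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{1.1}$$
The companion bound for TSS-LogQF [16, Theorem 3.4] has a prefactor of order $\kappa\log^2\kappa$.

This paper replaces both bounds by two-sided estimates. Theorem 3.3 shows that the worst case of the left side of (1.1) is, up to absolute constants,
$$\max_j\Big(\frac1{p_j}-1\Big)\varrho^{2(j-1)}+\frac1\kappa\sum_j\Big(\frac1{p_j}-1\Big)\varrho^{2(j-1)}.$$
Theorem 3.5 gives the corresponding formula for TSS-LogQF, and Theorem 3.7 optimizes both over the distribution. The following table shows the consequences as $\kappa\to\infty$. A long window here has $i_{\min}=2$ and at least $\sqrt\kappa$ indices.

| Estimator | Window | Optimized bound in [16] | Optimal worst-case variance |
|---|---|---|---|
| TSS-Solve | fixed | $O(\kappa)$ | $\Theta(1)$ |
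| TSS-Solve | long | $O(\kappa^2)$ | $\Theta(\sqrt\kappa)$ |
| TSS-LogQF | fixed | $O(\kappa\log^2\kappa)$ | $\Theta(\log^2\kappa)$ |
| TSS-LogQF | long | $O(\kappa^2\log^2\kappa)$ | $\Theta(\sqrt\kappa)$ |

Bounding each increment separately cannot give the formula above, because any one CG step can have length of order $\varrho^{j-1}\|\mathbf x\|$. The main point of the proof is that a single run cannot contain many such steps. The normalized step lengths are $O(\kappa^{-1/2})$ apart from a remainder of bounded $\ell^2$ norm.

Section 2 reviews earlier work and the facts about CG that we need. Section 3 proves the variance bounds and treats the choice of distribution. Section 4 concludes.

## 2. Background

### 2.1. Randomized truncation and Krylov error bounds

Randomly truncated CG was used for Gaussian processes by Filippone and Engler [5] and by Potapczynski et al. [15]. Luo and Schäfer [12] choose Russian roulette probabilities adaptively to optimize the variance in the energy norm. Han, Avron and Shin [9] optimize the degree distribution of randomized Chebyshev expansions. The closest work is [16], whose estimators and variance criterion we keep unchanged.

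The proofs in [16] bound an increment by two consecutive errors. For CG they use the classical conversion from the energy norm to the Euclidean norm. Chen and Persson [3] have since shown that the optimal constant comparing the Euclidean CG error with the best Krylov error is $(\kappa^{1/2}+\kappa^{-1/2})/2$. Using it in (1.1) still leaves a factor of order $\kappa$. For the logarithm, [16] uses the quadrature bound of Cortinovis and Kressner [4], whose prefactor is of order $\sqrt\kappa\log\kappa$.

### 2.2. CG and the Lanczos matrix

We work in exact arithmetic, with $\mathbf x_0=0$ and $\|\mathbf y\|=1$. Let $\mathbf r_k$ be the CG residuals, $\alpha_k$ the step sizes, and $\nu$ the first index with $\mathbf r_\nu=0$. Increments after termination are zero. For $0\le k<\nu$ put
$$m_k=\|\mathbf r_k\|^{-2},\qquad M_k=\sum_{i\le k}m_i,\qquad \ell_k=\alpha_k\|\mathbf r_k\|^2.$$
The following facts are classical [7, 10]. The residuals are orthogonal and $\mathbf x_{k+1}-\mathbf x_k=\ell_k\sum_{i\le k}m_i\mathbf r_i$. Hence the CG increments satisfy
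$$\Delta_i^\top\Delta_j\ge0,\qquad\|\Delta_{k+1}\|^2=\ell_k^2M_k,\qquad\sum_j\|\Delta_j\|^2\le\|\mathbf x\|^2.\tag{2.1}$$
The energy error satisfies
$$\varepsilon_k:=\|\mathbf x-\mathbf x_k\|_{\mathbf A}^2=\sum_{i\ge k}\ell_i=\min_{\deg P\le k,\ P(0)=1}\|P(\mathbf A)\mathbf x\|_{\mathbf A}^2\le4\varrho^{2k}\varepsilon_0,\tag{2.2}$$
and $\|\Delta_{k+1}\|_{\mathbf A}^2=\ell_k$.

The Lanczos matrix is $\mathbf T_k=\mathbf L\mathbf L^\top$, where $\mathbf L$ is lower bidiagonal with diagonal entries $(m_i\ell_i)^{-1/2}$ and subdiagonal entries $(m_{i+1}\ell_i)^{-1/2}$. Conversely, any positive numbers $m_k,\ell_k$ $(k<\nu)$ with $m_0=1$ define a matrix $\mathbf T_\nu$ in this way. They are then the parameters of CG for $(\mathbf T_\nu,\mathbf e_1)$.

Inverting $\mathbf L$ gives
$$\mathbf T_k^{-1}=\sum_{i<k}\ell_i\mathbf u_i\mathbf u_i^\top,\qquad \mathbf u_i=\big(\sqrt{m_0},-\sqrt{m_1},\dots,(-1)^i\sqrt{m_i},0,\dots,0\big)^\top.\tag{2.3}$$
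In particular,
$$G_k:=\mathbf e_1^\top\mathbf T_k^{-1}\mathbf e_1=\sum_{i<k}\ell_i,\qquad t_k:=\operatorname{tr}\mathbf T_k^{-1}=\sum_{i<k}\ell_iM_i.$$
The factorization also shows that $\ell_k\det\mathbf T_k\det\mathbf T_{k+1}$ is the product of the squared subdiagonal entries of $\mathbf T_{k+1}$. A shift does not change this product. If $\ell_k(\tau)$ denotes the parameter for $\mathbf A+\tau\mathbf I$, $\tau\ge0$, then
$$\ell_k(\tau)=\frac{\ell_k}{\det(\mathbf I+\tau\mathbf T_k^{-1})\det(\mathbf I+\tau\mathbf T_{k+1}^{-1})}.\tag{2.4}$$

### 2.3. Gauss–Radau and Gauss–Lobatto bounds

Suppose the spectrum of $\mathbf A$ lies in $[a,b]$, with $\kappa=b/a>1$. By strict interlacing, the spectrum of $\mathbf T_k$ lies in $(a,b)$ for $k<\nu$. For $0\le k<\nu$ and $\lambda\notin(a,b)$, define the pivots
$$q_k(\lambda)=\det(\mathbf T_{k+1}-\lambda\mathbf I)/\det(\mathbf T_k-\lambda\mathbf I),$$
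so that $q_k(0)=1/(m_k\ell_k)$. Set
$$\frac1{U_k}=\frac1{\ell_k}-m_kq_k(a),\qquad\frac1{V_k}=\frac1{\ell_k}-m_kq_k(b).\tag{2.5}$$
Gaussian elimination gives
$$q_{k+1}(0)-q_{k+1}(\lambda)=\lambda+\frac{1}{m_km_{k+1}\ell_k^2}\Big(\frac1{q_k(\lambda)}-\frac1{q_k(0)}\Big).$$
This yields the Gauss–Radau recurrences (cf. [7, 13]): $U_0=1/a$, $V_0=1/b$, and
$$\frac1{U_{k+1}}=am_{k+1}+\frac1{U_k-\ell_k},\qquad\frac1{V_{k+1}}=bm_{k+1}-\frac1{\ell_k-V_k}.\tag{2.6}$$
Since $q_k(a)\ge0\ge q_k(b)$, induction gives $0<V_k\le\ell_k\le U_k$. The inequalities are strict for $k\le\nu-2$.

The next lemma puts classical material in the form we need. For the nesting of the quadrature bounds, see [7, 11]. Geometric contraction of such inclusion regions goes back to Gragg [8], and the cross-ratio argument is the one-dimensional case of Birkhoff's [2].

**Lemma 2.1.** *There are numbers $Z_1,\dots,Z_{\nu-1}>0$ and $Z_\nu=0$, with $Z_1\le\varrho(1/a-1/b)$, such that the intervals $I_k=[G_k,G_k+Z_k]$ are nested and, for $1\le k<\nu$,*
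$$\ell_k+Z_{k+1}\le U_k\le\min\{Z_k,\ 1/(aM_k)\},\tag{2.7}$$
$$|\varphi(I_{k+1})|\le\varrho^2|\varphi(I_k)|.\tag{2.8}$$
*Here $|\cdot|$ denotes length, and $\varphi$ is any real Möbius map without a pole on $I_k$.*

*Proof.* For $0\le k\le\nu-2$, define $Z_{k+1}$ by
$$\frac{\kappa-1}{Z_{k+1}}=\frac{\kappa}{U_k-\ell_k}+\frac1{\ell_k-V_k}=\frac\kappa{U_{k+1}}-\frac1{V_{k+1}},\tag{2.9}$$
where the second equality follows from (2.6). The first expression gives $0<Z_{k+1}<U_k-\ell_k$, and the second gives $Z_{k+1}\ge U_{k+1}$. Also $1/U_{k+1}\ge am_{k+1}+1/U_k$. This proves (2.7).

Put $J_k=G_k+[V_k,U_k]$, so that $J_0\supset I_1\supset J_1\supset I_2\supset\cdots\supset I_\nu$. By (2.9), each consecutive pair $[S,T]\supset[s,t]$ in this chain, up to $I_{\nu-1}$, satisfies
$$(t-S)(T-s)=\kappa(s-S)(T-t).$$
This relation is invariant under Möbius maps. It implies
$$(t-s)(T-S)=(\kappa-1)(s-S)(T-t)\le\tfrac{\kappa-1}4\big((T-S)-(t-s)\big)^2.$$
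The length ratio $R=(t-s)/(T-S)$ therefore satisfies $R/(1-R)^2\le(\kappa-1)/4=\varrho/(1-\varrho)^2$, so $R\le\varrho$. One application bounds $Z_1$, and two give (2.8). The cases involving $Z_\nu=0$ are trivial. ∎

## 3. Worst-case variance of TSS Krylov estimators

**Notation.** It is convenient to index the increment $\Delta_{k+1}$ by $k$. Put
$$k_1=i_{\min}-1,\qquad\mathcal W=\{k_1,\dots,i_{\max}-1\},\qquad N=|\mathcal W|\ge2,\qquad w_k=\frac1{p_{k+1}}-1.$$
As in [16], $\mathrm{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$ in the Euclidean norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

Fix $\kappa>1$, a window and a distribution $p$. Let $\mathcal V_{\rm Solve}$ be the supremum of $\mathrm{Var}(\widetilde{\mathbf x}_{\rm tss})/\|\mathbf x\|^2$. Let $\mathcal V_{\rm LogQF}$ be the supremum of the variance of TSS-LogQF. Both suprema range over SPD matrices of condition number at most $\kappa$ and nonzero starting vectors. In the examples below, appending a diagonal block on which the starting vector vanishes makes the condition number exactly $\kappa$ and the dimension any number $\ge i_{\max}+2$. With preconditioning, the results apply to the symmetrically preconditioned system.

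By scaling, we take the spectrum in $[1,\kappa]$ and the starting vector of unit length. Then $\|\mathbf x\|\le1$. We often use
$$\kappa^{-1/2}=\frac{1-\varrho}{1+\varrho},\qquad \kappa^{-1/2}\le1-\varrho^2\le4\kappa^{-1/2},\qquad \varrho^{\sqrt\kappa}\ge\tfrac19\ \text{ if }\kappa\ge4.$$

**Proposition 3.1.** *We have $w_iw_k\ge1$ for $i\ne k$, and*
$$\mathrm{Var}(\widetilde\Phi_{\rm tss})=\sum_{k\in\mathcal W}w_k\|\Delta_{k+1}\|^2-\sum_{i,k\in\mathcal W,\ i\ne k}\Delta_{i+1}^\top\Delta_{k+1}.\tag{3.1}$$
*If two increment sequences differ only at the index $k\in\mathcal W$, by a vector $\mathbf d$, then one of the two estimators has variance at least $w_k\|\mathbf d\|^2/4$.*

*Proof.* The first claim follows from $p_{i+1}+p_{k+1}\le1$. Identity (3.1) is the expansion of $\sum_j\|\Delta_j\|^2/p_j-\|\sum_j\Delta_j\|^2$; see [16, Proposition 3.1]. For the last claim, the difference of the two estimators has variance $w_k\|\mathbf d\|^2$, and $\sqrt{\mathrm{Var}}$ is a seminorm. ∎

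All lower bounds come from one family of matrices. Let $\mathbf R_n$ be the matrix of order $n$ defined, as in Section 2.2, by
$$m_0=1,\quad\ell_0=\frac1{\sqrt\kappa},\qquad m_k=\frac{1-\varrho^2}{2\varrho^{2k}},\quad\ell_k=\frac{2\varrho^{2k}}{\sqrt\kappa}\quad(1\le k<n).$$
For $k\ge1$, let $\widehat{\mathbf R}_{k+1}$ be obtained from $\mathbf R_{k+1}$ by replacing the last parameter $\ell_k$ with $\widehat\ell_k=2\varrho^{2k}/(1+\varrho)$. The starting vector is always $\mathbf e_1$.

**Lemma 3.2.** *These matrices have spectrum in $[1,\kappa]$. Moreover $M_k\le\varrho^{-2k}$ and*
$$\frac1{\sqrt\kappa}\le\ell_kM_k\le\frac2{\sqrt\kappa},\qquad\frac{\varrho^{2k}}\kappa\le\ell_k^2M_k\le\frac{4\varrho^{2k}}\kappa,\qquad\widehat\ell_kM_k\ge\frac12,\qquad\widehat\ell_k^{\,2}M_k\ge\frac{\varrho^{2k}}2.$$

*Proof.* With $a=1$ and $b=\kappa$, substitution shows that (2.6) is solved by $U_k=\ell_k/(1-\varrho)=\widehat\ell_k$ and $V_k=\ell_k/(1+\varrho)$ for $k\ge1$. Thus $V_k<\ell_k<U_k$ for all $k\ge0$. By (2.5), the successive pivots of $\mathbf R_n-\mathbf I$ are positive and those of $\mathbf R_n-\kappa\mathbf I$ are negative. For $\widehat{\mathbf R}_{k+1}$ the signs are the same, except that the last pivot at $\lambda=1$ is zero. The inequalities follow from $M_k=(1+\varrho^{-2k})/2$. ∎

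### 3.1. TSS-Solve estimator

Define
$$\Gamma_\infty=\max_{k\in\mathcal W}w_k\varrho^{2k},\qquad\Gamma_1=\sum_{k\in\mathcal W}w_k\varrho^{2k}.$$
Note that $\Gamma_1$ is smaller than the sum in (1.1).

**Theorem 3.3 (Worst-case variance of TSS-Solve).** *For every $\kappa>1$, every window and every distribution,*
$$\frac1{73}\Big(\Gamma_\infty+\frac{\Gamma_1}\kappa\Big)\le\mathcal V_{\rm Solve}\le\min\Big\{510\Big(\Gamma_\infty+\frac{\Gamma_1}\kappa\Big),\ 4\kappa\Gamma_1\Big\}.$$

*Proof.* **Upper bound.** By (2.1) and (3.1), the variance is at most $\sum_kw_k\|\Delta_{k+1}\|^2$. By (2.2), $\|\Delta_{k+1}\|^2\le\varepsilon_k\le4\kappa\varrho^{2k}\|\mathbf x\|^2$. This gives the bound $4\kappa\Gamma_1$, which is at most $64\Gamma_1/\kappa$ when $\kappa<4$.

Now let $\kappa\ge4$. We show that there are numbers $\xi_k\ge0$ with
$$\|\Delta_{k+1}\|\le e\,\varrho^k\|\mathbf x\|\Big(\frac8{\sqrt\kappa}+\xi_k\Big),\qquad\sum_k\xi_k^2\le5.\tag{3.2}$$
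The Minkowski and Cauchy–Schwarz inequalities then give
$$\mathcal V_{\rm Solve}\le e^2\big(8\sqrt{\Gamma_1/\kappa}+\sqrt{5\Gamma_\infty}\big)^2\le69e^2(\Gamma_\infty+\Gamma_1/\kappa),$$
and $69e^2<510$.

*The first steps.* Put $h=\lfloor\sqrt\kappa/2\rfloor\ge1$. For $k<h$ we have $\varrho^{-k}\le\varrho^{-(\sqrt\kappa-1)/2}\le e$. We may therefore take $\xi_k=\|\Delta_{k+1}\|/\|\mathbf x\|$, and these contribute at most $1$ to $\sum\xi_k^2$ by (2.1). If $\nu\le h$, this proves (3.2). Assume $\nu>h$.

*The error at step $h$.* Let $C_n$ be the Chebyshev polynomial of degree $n$. Insert into (2.2) the classical polynomial [14]
$$P(\lambda)=\frac{(-1)^hC_{2h+1}(\sqrt{\lambda/\kappa})}{(2h+1)\sqrt{\lambda/\kappa}}.$$
This gives $\varepsilon_h\le\kappa\|\mathbf x\|^2/(2h+1)^2$. The function $k\mapsto\log\big(\sqrt\kappa\,\varrho^{-k}/(2k+1)\big)$ is convex. With $u=\kappa^{-1/2}\le1/2$, its value at both $k=\sqrt\kappa/2-1$ and $k=\sqrt\kappa/2$ is
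$$(u^{-1}-1)\operatorname{artanh}u-\tfrac12\log(1-u^2)\le\frac{1-u+u^2/2}{1-u^2}\le1.$$
Since $h$ lies between these two points,
$$\varepsilon_h\le e^2\varrho^{2h}\|\mathbf x\|^2.\tag{3.3}$$

*The later steps.* Write $\varepsilon=\varepsilon_h$, and set
$$\varphi(t)=-\frac{4\varepsilon^2}{t-G_h+\varepsilon},\qquad Y_k=|\varphi(I_k)|,\qquad\Omega_k=\varrho^{-2k}Y_k\qquad(h\le k\le\nu).$$
The map $\varphi$ sends $[G_h,\infty)$ to $[-4\varepsilon,0)$. Hence $\Omega_h\le4e^2\|\mathbf x\|^2$ by (3.3). The sequence $\Omega_k$ is nonincreasing by (2.8).

Fix $h\le k<\nu$. Let $c_0,c_1,c_2$ be the values of $t-G_h+\varepsilon$ at $G_k$, $G_{k+1}$ and $G_{k+1}+Z_{k+1}$. Then $c_0\le c_2$, and $c_1\le2\varepsilon$ by (2.2). The gap $g=\varphi(G_{k+1})-\varphi(G_k)$ satisfies
$$g=\frac{4\varepsilon^2\ell_k}{c_0c_1},\qquad g+Y_{k+1}=\frac{4\varepsilon^2(\ell_k+Z_{k+1})}{c_0c_2}\le Y_k.$$
We use (2.7), then these formulas, and finally the monotonicity of $g\mapsto g^2/(g+Y_{k+1})$, to obtain
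$$\|\Delta_{k+1}\|^2=\ell_k^2M_k\le\frac{\ell_k^2}{\ell_k+Z_{k+1}}\le\frac{g^2}{g+Y_{k+1}}\le\frac{(Y_k-Y_{k+1})^2}{Y_k}.$$
Consequently,
$$\varrho^{-k}\|\Delta_{k+1}\|\le\frac{\Omega_k-\varrho^2\Omega_{k+1}}{\sqrt{\Omega_k}}\le(1-\varrho^2)\sqrt{\Omega_k}+\sqrt{\Omega_k-\Omega_{k+1}}.$$
The first term is at most $8e\|\mathbf x\|/\sqrt\kappa$. The squares of the second terms telescope to $\Omega_h\le4e^2\|\mathbf x\|^2$. This proves (3.2).

**Lower bound.** Let $k\in\mathcal W$. If $k=0$, a matrix of order one has relative variance $w_0$. If $k\ge1$, the increments for $\mathbf R_k$ and $\widehat{\mathbf R}_{k+1}$, padded with zeros, differ only at index $k$. The difference has squared norm $\widehat\ell_k^{\,2}M_k\ge\varrho^{2k}/2$. Since $\|\mathbf x\|\le1$ in both problems, Proposition 3.1 gives $\mathcal V_{\rm Solve}\ge\Gamma_\infty/8$.

Next take $\mathbf R_{i_{\max}}$. By Lemma 3.2, the first sum in (3.1) is at least $\Gamma_1/\kappa$. The second is at most
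$$\frac8\kappa\sum_{k_1\le i<k}\varrho^{i+k}=\frac{8\varrho^{2k_1+1}}{(1+\varrho)^3}\le8\Gamma_\infty,$$
where we used $w_{k_1}w_{k_1+1}\ge1$. Hence $\Gamma_\infty+\Gamma_1/\kappa\le\mathcal V_{\rm Solve}+9\Gamma_\infty\le73\,\mathcal V_{\rm Solve}$. ∎

The two terms describe different kinds of problem. The term $\Gamma_\infty$ arises when CG finishes with one long step. The term $\Gamma_1/\kappa$ arises when CG converges steadily at the Chebyshev rate.

### 3.2. TSS-LogQF estimator

For a unit starting vector $\mathbf z$, put $s_k=\mathbf e_1^\top\log(\mathbf T_k)\mathbf e_1$, and let $d_k=s_k-s_{k+1}=-\Delta_{k+1}$ for $k\ge1$. We assume $i_{\min}\ge2$. This restriction is necessary for any bound in terms of $\kappa$ and $p$, including that of [16]. Indeed, with $s_0=0$ and $i_{\min}=1$, the matrix $c\mathbf I$ gives variance $w_0\log^2c$.

The role of $\varrho^k$ is now played by
$$E_k=2\sum_{i\ge k}\frac{\varrho^{2i}}i.$$
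We reduce to shifted linear systems, a standard device for Stieltjes-type functions [6].

**Lemma 3.4.** *For $1\le k<\nu$,*
$$\frac{\log(t_{k+1}/t_k)}{2M_k}\le d_k\le\sum_{i\ge k}d_i\le E_k.\tag{3.4}$$
*For every $k\ge1$ we have $E_k\asymp\varrho^{2k}\log(1+\sqrt\kappa/k)$, and $d_k\gtrsim E_k$ for the matrix $\widehat{\mathbf R}_{k+1}$.*

*Proof.* The formula $\log\lambda=\int_0^\infty\big((1+\tau)^{-1}-(\lambda+\tau)^{-1}\big)d\tau$ gives $d_k=\int_0^\infty\ell_k(\tau)\,d\tau$.

Let $\varrho_\tau$ be the value of $\varrho$ for the interval $[1+\tau,\kappa+\tau]$. Lemma 2.1 for the shifted matrix gives
$$\sum_{i\ge k}\ell_i(\tau)\le Z_k(\tau)\le F_k(\tau):=\frac{(\kappa-1)\varrho_\tau^{2k-1}}{(1+\tau)(\kappa+\tau)}.\tag{3.5}$$
Substitute $r=\varrho_\tau$. Then $1+\tau=\frac{(\kappa-1)(1-r)^2}{4r}$ and $\kappa+\tau=\frac{(\kappa-1)(1+r)^2}{4r}$, so
$$\int_0^\infty F_k(\tau)\,d\tau=\int_0^\varrho\frac{4r^{2k-1}}{1-r^2}\,dr=E_k.$$

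For the lower bound, (2.3) shows that $\mathbf T_{k+1}^{-1}$ is $\mathbf T_k^{-1}\oplus0$ plus a positive rank-one matrix of trace $\ell_kM_k$. Therefore
$$\det(\mathbf I+\tau\mathbf T_{k+1}^{-1})\le(1+\tau\ell_kM_k)\det(\mathbf I+\tau\mathbf T_k^{-1}).$$
Also $\det(\mathbf I+\tau\mathbf T_k^{-1})\le e^{\tau t_k}$. By (2.4),
$$d_k\ge\int_0^\infty\frac{\ell_ke^{-2\tau t_k}}{1+\tau\ell_kM_k}\,d\tau\ge\frac1{2M_k}\log\Big(1+\frac{\ell_kM_k}{t_k}\Big).$$
The last step uses $\int_0^\infty e^{-cu}(1+u)^{-1}du>\frac12\log(1+2/c)$ for $c>0$ [1, 5.1.20]. This proves (3.4).

Comparison with a geometric series, and splitting the sum at $\lceil\sqrt\kappa\rceil$, give respectively
$$E_k\le\frac{2\varrho^{2k}\sqrt\kappa}k\quad(k\ge1),\qquad E_k\le\varrho^{2k}\Big(4+2\log\frac{\sqrt\kappa}k\Big)\quad(k<\sqrt\kappa).\tag{3.6}$$
Thus $E_k\lesssim\varrho^{2k}\log(1+\sqrt\kappa/k)$. For $\widehat{\mathbf R}_{k+1}$, Lemma 3.2 gives $t_k\le2k/\sqrt\kappa$ and $t_{k+1}-t_k\ge1/2$. Hence
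$$E_k\ge d_k\ge\tfrac12\varrho^{2k}\log\big(1+\sqrt\kappa/(4k)\big),$$
which proves both remaining claims. ∎

Group the indices $k\ge1$ into blocks according to the size of $E_k$:
$$\mathcal B_0=\{k:E_k<2\},\qquad\mathcal B_\mu=\{k:2^\mu\le E_k<2^{\mu+1}\}\quad(\mu\ge1).$$
Since $E_1\le\log\kappa$, only $O(\log\log\kappa)$ blocks are nonempty for large $\kappa$. With empty maxima equal to zero, define
$$\Lambda_*=\sum_{\mu\ge0}\ \max_{k\in\mathcal W\cap\mathcal B_\mu}w_kE_k^2,\qquad\Lambda_1=\sum_{k\in\mathcal W}w_kE_k^2.$$

**Theorem 3.5 (Worst-case variance of TSS-LogQF).** *For every $\kappa>1$, every window with $i_{\min}\ge2$ and every distribution,*
$$\mathcal V_{\rm LogQF}\asymp\Lambda_*+\frac{\Lambda_1}\kappa.$$

*Proof.* Write $\Lambda_\infty=\max_{k\in\mathcal W}w_kE_k^2\le\Lambda_*$.

**Upper bound.** The $d_k$ are nonnegative, so by (3.1) it suffices to bound $\sum_{\mathcal W}w_kd_k^2$.

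*Indices $k<2\sqrt\kappa$.* By (3.4), the sum of $d_k$ over $\mathcal B_\mu$ is at most $2^{\mu+1}$. A block with $\mu\ge1$ therefore contributes at most $4\max_{\mathcal W\cap\mathcal B_\mu}w_kE_k^2$. If $\kappa\ge4$, then $E_k\gtrsim1$ for $k<2\sqrt\kappa$, and the same argument bounds the contribution of these indices in $\mathcal B_0$ by $O(\Lambda_\infty)$. If $\kappa<4$, there are at most three such indices, and each contributes at most $\Lambda_\infty$.

*Indices $2\sqrt\kappa\le k<\nu$.* We have
$$-\frac{d}{d\tau}\log\varrho_\tau=\frac1{\sqrt{(1+\tau)(\kappa+\tau)}}\ge\frac1{\sqrt\kappa\,(1+\tau)}.$$
It follows that
$$F_k(\tau)\le F_k(0)(1+\tau)^{-1-(2k-1)/\sqrt\kappa}\le F_k(0)(1+\tau)^{-2-k/\sqrt\kappa}.$$
Since $F_k(0)\le4\varrho^{2k}$ and $E_k\asymp\varrho^{2k}\sqrt\kappa/k$ in this range,
$$\int_0^\infty(1+\tau)F_k(\tau)\,d\tau\lesssim E_k,\qquad\int_0^\infty\sqrt{F_k(0)F_k(\tau)}\,d\tau\lesssim E_k.\tag{3.7}$$
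Call $k$ *slow* if $\ell_k\le2(1-\varrho^2)U_k$, and *fast* otherwise.

For $\lambda\le1$, the pivot $q_k(\lambda)$ is the minimum of $\mathbf v^\top(\mathbf T_{k+1}-\lambda\mathbf I)\mathbf v$ over vectors with last entry $1$. It is therefore concave and decreasing. Applying (2.5) to the shifted matrix gives
$$\frac{\ell_k(\tau)}{U_k(\tau)}=\frac{q_k(-\tau)-q_k(1)}{q_k(-\tau)}\le(1+\tau)\frac{q_k(0)-q_k(1)}{q_k(0)}=(1+\tau)\frac{\ell_k}{U_k}.$$
Also $U_k(\tau)\le F_k(\tau)$ by (2.7) and (3.5). For slow $k$, (3.7) now gives $d_k\lesssim E_k/\sqrt\kappa$. The slow indices contribute $O(\Lambda_1/\kappa)$.

For fast $k$, (2.7) gives
$$\ell_k/2\le\ell_k-(1-\varrho^2)U_k\le\varrho^2Z_k-Z_{k+1}.$$
The last expression is nonnegative for every $k$, and $F_k(0)=\varrho^{2k-2}F_1(0)$. Telescoping yields
$$\sum_{k\text{ fast}}\frac{\ell_k}{F_k(0)}\le\frac{2\varrho^2Z_1}{F_1(0)}\le2.$$
By (2.4) and (3.5), $\ell_k(\tau)\le\min\{\ell_k,F_k(\tau)\}\le\sqrt{\ell_kF_k(\tau)}$. Then (3.7) gives $d_k^2\lesssim E_k^2\,\ell_k/F_k(0)$. The fast indices contribute $O(\Lambda_\infty)$.

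**Lower bound.** Comparing $\mathbf R_k$ with $\widehat{\mathbf R}_{k+1}$, Proposition 3.1 and Lemma 3.4 give $\mathcal V_{\rm LogQF}\gtrsim\Lambda_\infty$. For any problem, the cross terms in (3.1) total at most $2E_{k_1}E_{k_1+1}\le2\Lambda_\infty$. So every matrix with spectrum in $[1,\kappa]$ satisfies
$$\sum_{k\in\mathcal W}w_kd_k^2\le\mathcal V_{\rm LogQF}+2\Lambda_\infty\lesssim\mathcal V_{\rm LogQF}.\tag{3.8}$$
For $\mathbf R_{i_{\max}}$, Lemma 3.2, (3.4) and (3.6) give
$$d_k\ge\frac{\varrho^{2k}}2\log\Big(1+\frac1{2k}\Big)\ge\frac{\varrho^{2k}}{6k}\ge\frac{E_k}{12\sqrt\kappa}.$$
Hence $\Lambda_1/\kappa\lesssim\mathcal V_{\rm LogQF}$.

It remains to bound $\Lambda_*$. The blocks with $\mu\le4$ contribute at most $5\Lambda_\infty$. Let $\mathcal M$ be the set of $\mu\ge5$ for which $\mathcal B_\mu$ meets $\mathcal W$, and suppose it is nonempty. We construct one matrix with a large increment in each of these blocks.

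For $\mu\in\mathcal M$, let $k(\mu)$ attain the block maximum, and put $\eta_\mu=\exp(-2^{\mu-2})$. Then $k(\mu)$ decreases with $\mu$, and $\eta_{\mu+1}=\eta_\mu^2$. By (3.6),
$$k(\mu)/\sqrt\kappa\le e^2\eta_\mu^2\le e^{-14}.$$
Start from $\mathbf R_n$ with $n=1+\max_\mu k(\mu)$, and add $\eta_\mu/M_{k(\mu)}$ to $\ell_{k(\mu)}$ for each $\mu\in\mathcal M$. For the new matrix,
$$t_{k(\mu)}\le\frac{2k(\mu)}{\sqrt\kappa}+\sum_{\mu'>\mu}\eta_{\mu'}\le17\eta_\mu^2,\qquad\eta_\mu\le t_{k(\mu)+1}\le\eta_\mu+32\eta_\mu^2<1.$$
In particular $t_n<1$, so its smallest eigenvalue exceeds $1$. By (2.3), its inverse dominates $\mathbf R_n^{-1}$, so its largest eigenvalue is at most $\kappa$. Finally, $M_{k(\mu)}\le81^{k(\mu)/\sqrt\kappa}\le2$, and (3.4) gives
$$d_{k(\mu)}\ge\tfrac14\big(2^{\mu-2}-\log17\big)\ge2^{\mu-5}\ge E_{k(\mu)}/64.$$
Inserting this into (3.8) proves $\Lambda_*\lesssim\mathcal V_{\rm LogQF}$. ∎

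**Corollary 3.6 (Concentration).** *Under the respective hypotheses of Theorems 3.3 and 3.5, for every $\delta>0$,*
$$\mathbb P\big(\|\widetilde{\mathbf x}_{\rm tss}-\mathbf x_{i_{\max}}\|\ge\delta\big)\le\frac{510\|\mathbf x\|^2}{\delta^2}\Big(\Gamma_\infty+\frac{\Gamma_1}\kappa\Big),\qquad\mathbb P\big(|\widetilde\Phi_{\rm tss}-s_{i_{\max}}|\ge\delta\big)\lesssim\frac{\Lambda_*+\Lambda_1/\kappa}{\delta^2}.$$

*Proof.* Apply Chebyshev's inequality. ∎

### 3.3. Choice of distribution and dependence on the condition number

The $\Gamma$-optimal distributions of [16, Section 3.3] minimize upper bounds. With two-sided estimates we can minimize the worst-case variance itself, up to constants.

**Theorem 3.7 (Minimax distributions).** *Let $\kappa\ge4$, $H=\min\{N,\lceil\sqrt\kappa\rceil\}$ and $K=k_1+H-1$. Then*
$$\inf_p\mathcal V_{\rm Solve}\asymp H\varrho^{2k_1},$$
*and this order is attained by $p_j\propto\varrho^j$. If $i_{\min}\ge2$, then*
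$$\inf_p\mathcal V_{\rm LogQF}\asymp H\varrho^{4k_1}\log^2\Big(1+\frac{\sqrt\kappa}K\Big),$$
*and this order is attained by*
$$p_j\propto\frac{\varrho^{2j}}{\sqrt{j-1}}.\tag{3.9}$$

*Proof.* **Lower bounds.** Let $c_k>0$ be nonincreasing, and put $D=\max_{\mathcal W}w_kc_k$. Then $p_{k+1}\ge c_k/(D+c_{k_1})$. Summing over the window gives
$$D\ge\sum_{k\in\mathcal W,\ k>k_1}c_k\ge(H-1)c_K.$$
Take $c_k=\varrho^{2k}$ or $c_k=E_k^2$. Since $H\ge2$ and $\varrho^{H-1}\ge1/9$, Theorems 3.3 and 3.5 give the lower bounds.

**TSS-Solve.** For $p_j\propto\varrho^j$, put $S=\sum_{i<N}\varrho^i\le H$. Then $w_k\le S\varrho^{k_1-k}$. Hence $\Gamma_\infty\le S\varrho^{2k_1}$ and $\Gamma_1\le S^2\varrho^{2k_1}$. As $S\le\sqrt\kappa$, the claim follows.

**TSS-LogQF.** Write $L_k=\log(1+\sqrt\kappa/k)$. The window contains indices $k>K$ only if $H=\lceil\sqrt\kappa\rceil$, and in that case $K\ge\sqrt\kappa$. Splitting the normalizing sum at $K$ gives
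$$\sum_{k\in\mathcal W}\varrho^{2k}/\sqrt k\le3H\varrho^{2k_1}/\sqrt K.$$
By Lemma 3.4, the distribution (3.9) satisfies
$$w_kE_k^2\lesssim H\varrho^{4k_1}L_K^2\,\theta_k,\qquad\theta_k=\sqrt{k/K}\,(L_k/L_K)^2\varrho^{2(k-k_1)}.$$
We claim that $\theta_k\lesssim\min\{k/K,1\}^{1/4}\varrho^{k-k_1}$. There are three cases.

- If $k\le K\le3\sqrt\kappa$, use $L_k\le L_K+\log(K/k)$ and $L_K\ge\log(4/3)$.
- If $k\le K$ and $K>3\sqrt\kappa$, then $k\ge2K/3$, so $L_k\le\frac32L_K$.
- If $k>K$, then $L_k\le L_K$ and $\sqrt{k/K}\le e^{(k-K)/(2\sqrt\kappa)}\le\varrho^{k_1-k}$.

The claim gives $\sum_k\theta_k\lesssim\sqrt\kappa$, which controls $\Lambda_1/\kappa$. It also controls the maximum over $\mathcal B_0$.

Window indices in the other blocks are smaller than $\sqrt\kappa$, and hence at most $K$. Since $E_k-E_{2k}\le2$, indices in $\mathcal B_\mu$ and $\mathcal B_{\mu'}$ with $\mu'\ge\mu+2\ge3$ differ by more than a factor of two. The block maxima of $(k/K)^{1/4}$ therefore have a bounded sum. This controls $\Lambda_*$, and Theorem 3.5 completes the proof. ∎

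**Long windows.** Let $i_{\min}=2$, $\kappa\ge4$ and $N\ge\sqrt\kappa$. Both optimal values in Theorem 3.7 are then $\Theta(\sqrt\kappa)$, however large $i_{\max}$ is. The upper bounds therefore also cover the exactly unbiased estimators.

For TSS-Solve, the distribution proposed in [16] is optimal up to a constant, although its bound there is too large by a factor of order $\kappa^{3/2}$.

For TSS-LogQF, [16] proposes $p_j\propto\widetilde\varrho^{\,2j}$, where $\widetilde\varrho=(\sqrt{\kappa+1}-1)/(\sqrt{\kappa+1}+1)>\varrho$. This distribution has $w_1=\sum_{i=1}^{N-1}\widetilde\varrho^{\,2i}\gtrsim\sqrt\kappa$. By Theorem 3.5, its worst-case variance satisfies
$$\mathcal V_{\rm LogQF}\gtrsim w_1E_1^2\gtrsim\sqrt\kappa\log^2\kappa.$$
The distribution (3.9) removes the factor $\log^2\kappa$. It also uses fewer matrix–vector products in expectation, because its ratio to $\widetilde\varrho^{\,2j}$ decreases in $j$.

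**Fixed windows.** If the window is fixed and $\kappa\to\infty$, then eventually $H=N$. Theorem 3.7 gives the orders $\Theta(1)$ and $\Theta(\log^2\kappa)$ listed in Section 1.

## 4. Conclusion

We have determined the worst-case variances of TSS-Solve and TSS-LogQF up to absolute constants, simultaneously in the condition number, the window and the distribution. In both cases the sum over the window enters with coefficient $1/\kappa$. The rest of the variance comes from one large increment for linear systems, and from one large increment per block for the logarithm. These formulas yield distributions that are minimax up to constants. The constants have not been optimized, and the effect of finite precision is not addressed.
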